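\documentclass[aps,prl,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\bz}{\bm z}
\newcommand{\by}{\bm y}
\newcommand{\bv}{\bm v}
\newcommand{\bh}{\bm h}
\newcommand{\bp}{\bm p}
\newcommand{\bq}{\bm q}
\newcommand{\bx}{\bm x}
\newcommand{\bc}{\bm c}
\newcommand{\bd}{\bm d}
\newcommand{\be}{\bm e}
\newcommand{\bn}{\bm n}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\mathrm{Re}\,}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{No surprises: both phases of the mean-field radio head from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The radio head of Arola-Fern\'andez, Khadraoui and Arenas obtains attention weights from an oscillator that
locks to its context above a critical coupling and is silent below it. We give a short proof of this result
for the noiseless receiver. When the contents are orthogonal, or the beats between tokens are averaged out as
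in the original theory, one application of the product rule settles both phases. Above threshold the
closed-form state attracts every initial condition but one, a stability previously checked numerically for
many tokens. Below it the silent state is a centre of the nonlinear flow. The same identity controls the
averaging when the overlaps $\gamma$ between contents are small. The locked amplitudes then have a mean error
$O(\gamma^2Kr/\varepsilon)$, with $Kr/\varepsilon$ the number of tokens in the band and a constant that depends
on the ratio of the order parameter to the total gain. For fixed gains and detunings and random contents in
$\mathbb C^m$, this is the predicted law $Kr/m\varepsilon$. The silent state persists for times short compared
with $1/\gamma$.
\end{abstract}

\maketitle

A navigator who does not know the speed of the ship can still follow its progress by comparing the distances to
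two lighthouses. A similar comparison solves the radio head~\cite{radio}, a model in which
attention~\cite{vaswani} is the state of a receiver driven by oscillating tokens. The receiver feels a friction
that depends on its own state, and this friction is the only obstacle to solving its equation.

Arola-Fern\'andez, Khadraoui and Arenas meet the obstacle with Kuramoto's method~\cite{kuramoto}. They freeze the
friction, average out the beats between tokens and impose self-consistency. This gives their main result, a
closed form with a locked and a silent branch. Deciding which branch the receiver follows takes three more
arguments: a first integral for one token, a linearization and a rank-one determinant for the silent state, and
simulations for the locked state with many tokens. The error of averaging is estimated in order of magnitude and
tested numerically. We know of no other derivation.

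The theory of identical oscillators offers a shorter route. Oscillators in a common field conserve their cross
ratios, on the circle~\cite{ws,mms} and on the sphere~\cite{lohe18,ha}, because they move by M\"obius
maps~\cite{mms,lms}. Small cases of the receiver are also understood. On the two-sphere, a constant field and a
rotation generically give one stable and one unstable point~\cite{cgo}, and Costa \emph{et al.}\ find the locked
points, the centres and the orbits under a single rotating force~\cite{costa}. In any dimension, but with no
frequencies, Pasqualetti and Guo prove convergence from every start but one by a gradient argument~\cite{pg}.

Here we apply the calculation behind the cross ratios to the closed form itself. Besides its physical root, the
self-consistency condition has a negative root, which gives a second exact solution. The distances from the
receiver to the two solutions feel the same unknown friction, so it cancels in their ratio. Below threshold the
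same cancellation gives a conserved quantity. This proves the mean-field result, which is exact for orthogonal
contents, with no linearization and for any number of tokens (Theorem~\ref{th:main}). We then bound the error
for small overlaps, on either side of the threshold (Theorems~\ref{th:lock} and~\ref{th:silent}). The model and
the closed form belong to Ref.~\cite{radio}, and the identity is classical. Our contribution is the proof that
joins them.

\emph{Model.}---On $\mathbb C^m$ let $\langle\bm a,\bm b\rangle=\Re\bm a^\dagger\bm b$. There are $N$ tokens.
Token $j$ has a unit content $\bv_j$, a gain $G_j>0$ and a detuning $\Delta_j=\alpha-\varepsilon n_j$, where the
ages $n_j$ are distinct integers and $\varepsilon>0$. Tokens of zero gain can be discarded. In the frame of its
dial $\alpha$, the receiver is a unit vector that obeys Lohe's equation~\cite{lohe09} with coupling $K>0$,
\begin{equation}
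\dot\bz=K(\bh-r\bz),\qquad r=\langle\bh,\bz\rangle,
\label{eq:lohe}
\end{equation}
where $\bh=\sum_jG_j\bx_j$ and $\bx_j=e^{\ii\Delta_j\tau}\bv_j$. We call $r$ the order parameter of the solution.
Any solution splits into amplitudes and a remainder, $\bz=\sum_ju_j\bx_j+\bc$, with
\begin{equation}
\dot u_j=KG_j-(Kr+\ii\Delta_j)u_j,\qquad\dot\bc=-Kr\bc .
\label{eq:amp}
\end{equation}

The mean-field theory of Ref.~\cite{radio} drops the beats, that is, it sets $r=\sum_jG_j\Re u_j$ and
$|\bz|^2=\sum_j|u_j|^2+|\bc|^2$. These expressions are exact if the contents are orthonormal and $\bc$ is
orthogonal to them. The mean-field theory of \emph{any} context is therefore Eq.~\eqref{eq:lohe} on
$\mathbb C^N\oplus\mathbb C^m$, with the standard basis of $\mathbb C^N$ as contents, and one theorem covers
both settings.

For a real friction $\mu$, the closed form and its total weight are
\begin{equation}
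\begin{gathered}
w_j(\mu)=\frac{KG_j}{\mu+\ii\Delta_j},\qquad \bp_\mu=\sum_jw_j(\mu)\bx_j,\\
S(\mu)=\sum_j|w_j(\mu)|^2=\sum_j\frac{K^2G_j^2}{\mu^2+\Delta_j^2}.
\end{gathered}
\label{eq:w}
\end{equation}
The threshold is $K_c=(\sum_jG_j^2/\Delta_j^2)^{-1/2}$, so that $S(0)=K^2/K_c^2$. If a detuning vanishes we set
$K_c=0$ and exclude $\mu=0$. We write $\by$ for the orthogonal projection of $\bz$ on the complex span of the
contents.

\begin{theorem}\label{th:main}
Let the contents be orthonormal, let $\bz$ be a unit solution of Eq.~\eqref{eq:lohe}, and put $\bc=\bz-\by$.

(a) If $K>K_c$, then $S(\mu)=1$ has exactly one positive root, $\lambda=Kr_*$. The locked state $\bp_\lambda$ is
a solution with order parameter $r_*$ and total weight one. Unless $\bz=\bp_{-\lambda}$,
\begin{equation}
\frac{|\bz-\bp_\lambda|}{|\bz-\bp_{-\lambda}|}=\mathrm{const}\times e^{-\lambda\tau},
\label{eq:ratio}
\end{equation}
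so that $u_j\to w_j(\lambda)$, $r\to r_*$ and $\bc\to0$.

(b) If $K<K_c$, then $\int_0^\tau r$ is bounded, so $r$ has zero mean and a nonzero remainder never decays. For
any constant $\bc_0$ orthogonal to the contents with $|\bc_0|^2=1-K^2/K_c^2$, the silent state $\bp_0+\bc_0$ is a
solution with $r=0$ and total weight $K^2/K_c^2$. It is a centre: at all times $|\by-\bp_0|$ lies between two
positive multiples of its initial value, which depend only on $K/K_c$.

(c) There is no such centre for $K\ge K_c>0$. At $K=K_c$ every unit solution converges to $\bp_0$. For $K>K_c$,
$\bp_0$ lies outside the unit ball and is unstable.
\end{theorem}

\emph{Solution.}---Take two solutions $\bz$, $\bz'$ of Eq.~\eqref{eq:lohe}, of any norms and for any contents,
with order parameters $r$, $r'$. The product rule gives
\begin{equation}
\frac{d}{d\tau}\big(1-\langle\bz,\bz'\rangle\big)=-K(r+r')\big(1-\langle\bz,\bz'\rangle\big).
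\label{eq:id}
\end{equation}
With $\bz'=\bz$ this shows that the unit sphere is invariant, so unit solutions exist at all times. On the
sphere the bracket is $\frac12|\bz-\bz'|^2$, and Eq.~\eqref{eq:id} is the known reason why cross ratios are
conserved~\cite{lohe18,ha}. It remains to choose the pairs (Table~\ref{tab:pairs}).

Differentiating Eq.~\eqref{eq:w} gives, for any contents,
\begin{equation}
\dot\bp_\mu=K\bh-\mu\bp_\mu .
\label{eq:p}
\end{equation}
For orthonormal contents $|\bp_\mu|^2=S(\mu)$ and $K\langle\bh,\bp_\mu\rangle=\mu S(\mu)$. Hence $\bp_\mu$ solves
Eq.~\eqref{eq:lohe}, with $Kr=\mu$, whenever $\mu=0$ or $S(\mu)=1$.

\begin{table}[t]
\caption{The pairs of solutions inserted in Eq.~\eqref{eq:id}, for orthonormal contents. Each quantity decays at
the rate shown. The unknown $r$ cancels between the first two rows and between the last two.}
\label{tab:pairs}
\centering
\begin{tabular}{llll}
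\hline\hline
phase & pair & quantity & rate\\
\hline
locked & $\bz,\ \bp_\lambda$ & $|\bz-\bp_\lambda|^2$ & $Kr+\lambda$\\
 & $\bz,\ \bp_{-\lambda}$ & $|\bz-\bp_{-\lambda}|^2$ & $Kr-\lambda$\\
silent & $\by,\ \bp_0$ & $(1-\langle\by,\bp_0\rangle)^2$ & $2Kr$\\
 & $\by,\ \by$ & $1-|\by|^2$ & $2Kr$\\
\hline\hline
\end{tabular}
\end{table}

\emph{Locking.}---On $\mu>0$ the function $S$ decreases strictly from $K^2/K_c^2$ to zero. It thus takes the
value one at a single point $\lambda$ if $K>K_c$, and nowhere otherwise. Since $S$ is even, both
$\bp_{\pm\lambda}$ are unit solutions, and Eq.~\eqref{eq:id} reads
\begin{equation}
\frac{d}{d\tau}|\bz-\bp_{\pm\lambda}|^2=-(Kr\pm\lambda)\,|\bz-\bp_{\pm\lambda}|^2 .
\end{equation}
Taking the ratio gives Eq.~\eqref{eq:ratio}. Its denominator is at most two, so $\bz-\bp_\lambda\to0$. This
proves (a).

\emph{Silence.}---Let $k=K/K_c=|\bp_0|<1$. Substitution shows that $\bp_0+\bc_0$ is a unit solution with $r=0$.
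For any $\bz$, the projection $\by$ solves Eq.~\eqref{eq:lohe} with the same $r$, because $\bh$ lies in the span
of the contents. By Eq.~\eqref{eq:id}, the quantities $A=1-\langle\by,\bp_0\rangle$ and $B=1-|\by|^2=|\bc|^2$ obey
\begin{equation}
\dot A=-KrA,\qquad\dot B=-2KrB .
\label{eq:AB}
\end{equation}
Since $1-k\le A\le1+k$, the integral $K\int_0^\tau r=\ln[A(0)/A(\tau)]$ is bounded. Moreover $B/A^2$ is
conserved. With $\bd=\by-\bp_0$ and $g=1-|\bp_0|^2$, so is
\begin{equation}
Q=1-\frac{gB}{A^2}=\frac{g|\bd|^2+\langle\bd,\bp_0\rangle^2}{A^2},
\label{eq:Q}
\end{equation}
where we used $A=g-\langle\bd,\bp_0\rangle$ and $B=g-2\langle\bd,\bp_0\rangle-|\bd|^2$. The last numerator lies
between $g|\bd|^2$ and $|\bd|^2$, so
\begin{equation}
\frac{1-k}{1+k}\,|\bd|^2\le Q\le\frac{|\bd|^2}{(1-k)^2}.
\label{eq:Qb}
\end{equation}
This proves (b). The bound holds for arbitrarily small perturbations and in both directions of time, so it
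includes the linear statement of Ref.~\cite{radio}. For one token, $Q$ is an affine function of the first
integral found there.

\emph{The threshold.}---At $K=K_c$ the vector $\bq=\sum_jKG_j\Delta_j^{-2}\bx_j$ has $\dot\bq=-\bp_0$ and
$K\langle\bh,\bq\rangle=1$. Thus $\frac{d}{d\tau}\langle\bq,\bz\rangle=A-Kr\langle\bq,\bz\rangle$, while
Eq.~\eqref{eq:AB} still holds. Either $A\equiv0$, or $\langle\bq,\bz\rangle/A$ grows at unit rate with a bounded
numerator. In both cases $A=\frac12|\bz-\bp_0|^2\to0$. For $K>K_c$ we have $|\bp_0|>1$, and by Eq.~\eqref{eq:p}
the vector $\bp_0+s(\bp_\lambda-\bp_0)$ is a solution when $\dot s=\lambda s(1-s)$. It leaves $\bp_0$ at the rate
$\lambda$. This proves (c) and completes the proof of Theorem~\ref{th:main}.\hfill$\square$

The onset is read from the root as in Ref.~\cite{radio}. For one token $S(\lambda)=1$ is Adler's
law~\cite{adler}, $\lambda^2=K^2G^2-\Delta^2$. For many tokens and $K\downarrow K_c>0$ it expands as
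$K_c^{-2}-K^{-2}=\lambda^2\sum_jG_j^2/\Delta_j^4+O(\lambda^4)$. Hence $r_*\sim G_{\rm eff}\sqrt{1-K_c^2/K^2}$, with
$G_{\rm eff}=K_c^{-2}(\sum_jG_j^2/\Delta_j^4)^{-1/2}$.

\emph{Wide heads.}---The mean-field result is now proved, and we can ask what dropping the beats costs. Let
$\gamma=\max_{j\ne l}|\bv_j^\dagger\bv_l|$ be the largest overlap. We keep the definitions of $K_c$ and
$\lambda=Kr_*$, which do not involve the overlaps. All beats have the period $T=2\pi/\varepsilon$, and a bar
denotes the mean over one period.

\begin{theorem}\label{th:lock}
For each $\kappa>0$ there are $\gamma_0,C>0$, depending only on $\kappa$, with the following property. Let
$K>K_c$, $r_*\ge\kappa\sum_jG_j$ and $\gamma\le\gamma_0$. Then all unit solutions of Eq.~\eqref{eq:lohe} but one
converge exponentially to a solution $\bz_+=\sum_ju_j\bx_j$. Its amplitudes and its order parameter $r_+$ obey
Eq.~\eqref{eq:amp}, have period $T$, and satisfy
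\begin{equation}
\sum_j\big|\bar u_j-w_j(\lambda)\big|+\Big|\frac{\bar r_+}{r_*}-1\Big|
\le C\gamma^2\min\Big(1,\frac{Kr_*}{\varepsilon}\Big).
\label{eq:err}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:silent}
Fix the gains, the detunings and $K<K_c$. There are $\gamma_0,C>0$, depending only on them, such that for
$\gamma\le\gamma_0$ every unit solution satisfies, at all $\tau\ge0$,
\begin{equation}
\Big|\int_0^\tau r\Big|\le C(1+\gamma\tau),\quad|\bd(\tau)|\le C\big(|\bd(0)|+\gamma\tau\big),
\label{eq:errs}
\end{equation}
where $\bd=\by-\bp_0$.
\end{theorem}

The Supplemental Material proves both by repeating the arguments above with a small residual. Every context
above threshold meets the condition on $r_*$ for some $\kappa$. Fix such gains, detunings and coupling, and draw
the contents independently and uniformly on the sphere, as in the random contexts of Ref.~\cite{radio}. Each
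squared overlap has mean $1/m$, so by Markov's inequality $\gamma^2\le N^2/\beta m$ with probability at least
$1-\beta$. As $m\to\infty$ the error in Eq.~\eqref{eq:err} is therefore $O(Kr_*/m\varepsilon)$ in probability,
with a prefactor that depends on $N$ and $\kappa$. The same bound holds for the output $\sum_j\bar u_j\bv_j$.

\emph{Discussion.}---The proof never computes the friction along a trajectory. It uses the roots $\lambda$,
$-\lambda$ and $0$ of the self-consistency condition as reference solutions, and forms ratios in which the
friction cancels. In geometric terms, the locked, critical and silent receivers correspond to the loxodromic,
parabolic and elliptic M\"obius flows, and $Q$ is the squared hyperbolic tangent of the distance from $\by$ to
$\bp_0$ in Klein's model. This picture explains the choice of ratios, but no step relies on it.

Theorem~\ref{th:main} holds at every coupling. The estimates with overlaps have a narrower range: their constants
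are not uniform at the onset, or when the total gain grows at fixed $r_*$. Below threshold they bound the
long-time mean of $r$ by $O(\gamma)$, but keep the receiver near the silent state only while $\gamma\tau\ll1$. We
have not treated the phase noise that Ref.~\cite{radio} adds for training, or its perturbative formula for the
mean of an orbit away from the centre.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Supplemental Material for\\[2pt]
``No surprises: both phases of the mean-field radio head from one identity''}
\end{center}

\noindent The proof of Theorem~\ref{th:main} is complete in the letter. Here we restore the beats.
Section~\ref{SM:lock} proves Theorem~\ref{th:lock} and Sec.~\ref{SM:silent} proves Theorem~\ref{th:silent}. The
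overlaps enter only through the bound
\begin{equation}
\Big|\Big\langle\sum_ja_j\bx_j,\sum_lb_l\bx_l\Big\rangle-\Re\sum_ja_j^*b_j\Big|\le\gamma\sum_{j\ne l}|a_j||b_l|,
\label{SM:beats}
\end{equation}
valid for any complex coefficients.

\section{The locked receiver}\label{SM:lock}

We rescale the gains and the time so that $K=1$ and $\sum_jG_j=1$. This changes neither the hypotheses nor
Eq.~\eqref{eq:err}. Then $|\bh|\le1$ and $\kappa\le\lambda=r_*\le1$. We write $w_j=w_j(\lambda)$,
$\bp=\bp_\lambda$ and $\theta=\min(1,\lambda/\varepsilon)$. The constants in $O(\cdot)$ depend only on $\kappa$, and
$\gamma_0$ is taken small in terms of $\kappa$. The case $\gamma=0$ is Theorem~\ref{th:main}, so we assume
$\gamma>0$.

\subsection{Size of the beats}

Give the label 1 to a token of smallest $|\Delta_j|$. The detunings are at least $\varepsilon$ apart, so every
other token has $|\Delta_j|\ge\varepsilon/2$. Therefore
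\begin{equation}
\sum_j|w_j|\le\frac1\lambda=O(1),\qquad\sum_{j\ne1}|w_j|\le\min\Big(\frac1\lambda,\frac2\varepsilon\Big)=O(\theta).
\label{SM:w}
\end{equation}
Each pair $j\ne l$ contains a label other than 1. With $S(\lambda)=1$, Eq.~\eqref{SM:beats} gives the first two of
\begin{equation}
|\bp|^2=1+O(\gamma\theta),\qquad\langle\bh,\bp\rangle=\lambda+O(\gamma),\qquad\overline{|\bp|^2}=1 .
\label{SM:p}
\end{equation}
The third holds because each beat oscillates at a nonzero multiple of $\varepsilon$.

\subsection{Two reference solutions}

We find the replacements of $\bp_{\pm\lambda}$ as fixed points of a period map, a standard device for periodic
Riccati equations (see Ref.~\cite{omel} for the scalar case). Let $\bn=\bp/|\bp|$ and
$\nu=\langle\bh,\bn\rangle=\lambda+O(\gamma)$. By Eqs.~\eqref{eq:p} and~\eqref{SM:p},
\begin{equation}
\dot\bn=\frac{\bh-\nu\bn}{|\bp|}=\bh-\nu\bn+\be,\qquad\langle\be,\bn\rangle=0,\qquad|\be|\le M\gamma\theta,
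\end{equation}
with $M>0$ depending only on $\kappa$. So $\bn$ solves Eq.~\eqref{eq:lohe} up to the residual $\be$, and for a unit
solution $\bz$ the identity~\eqref{eq:id} gains one term,
\begin{equation}
\frac{d}{d\tau}|\bz-\bn|^2=-(r+\nu)|\bz-\bn|^2-2\langle\bz-\bn,\be\rangle .
\label{SM:tube}
\end{equation}
Put $\rho=4M\gamma\theta/\lambda$. In the moving cap $|\bz-\bn|\le\rho$ we have $|r-\nu|\le\rho$, hence
$r=\lambda+O(\gamma)$, and both $r$ and $\nu$ are at least $\lambda/2$ for small $\gamma_0$. On the edge of the cap
the right side of Eq.~\eqref{SM:tube} is at most $-\lambda\rho^2+2M\gamma\theta\rho=-\lambda\rho^2/2$. No solution
can therefore leave the cap.

Since $\bx_j(\tau+T)=e^{\ii\alpha T}\bx_j(\tau)$ for all $j$, the same relation holds for $\bh$ and $\bn$. The map
$\bz(0)\mapsto e^{-\ii\alpha T}\bz(T)$ thus sends the closed cap at $\tau=0$ into itself. By Eq.~\eqref{eq:id} it
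multiplies distances in the cap by at most $e^{-\lambda T/2}$, so it has a fixed point. By uniqueness of
solutions, the solution $\bz_+$ that starts there satisfies at all times
\begin{equation}
\bz_+(\tau+T)=e^{\ii\alpha T}\bz_+(\tau),\qquad|\bz_+-\bp|=O(\gamma\theta),\qquad r_+=\lambda+O(\gamma)\ge\lambda/2 .
\label{SM:plus}
\end{equation}
In particular $r_+$ has period $T$.

The context with detunings $-\Delta_j$ satisfies the same hypotheses, and so has such a solution $\tilde\bz_+$.
Then $\bz_-(\tau)=-\tilde\bz_+(-\tau)$ solves the original equation, with order parameter $r_-\le-\lambda/2$. For
any unit solution $\bz\ne\bz_-$, Eq.~\eqref{eq:id} gives
\begin{equation}
\frac{|\bz-\bz_+|}{|\bz-\bz_-|}=\mathrm{const}\times\exp\Big[-\frac12\int_0^\tau(r_+-r_-)\Big]
\le\mathrm{const}\times e^{-\lambda\tau/2}\qquad(\tau\ge0).
\end{equation}
This proves the convergence.

\subsection{Mean amplitudes}

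Since $r_+\ge\lambda/2$, the linear equation $\dot u_j=G_j-(r_++\ii\Delta_j)u_j$ has exactly one solution of period
$T$. The remainder $\bc=\bz_+-\sum_ju_j\bx_j$ obeys $\dot\bc=-r_+\bc$ and has periodic norm, so it vanishes. The
deviations $\xi_j=u_j-w_j$ and $\eta=r_+-\lambda=O(\gamma)$ satisfy
\begin{equation}
\dot\xi_j=-(r_++\ii\Delta_j)\xi_j-\eta w_j .
\label{SM:xi}
\end{equation}
At a maximum of $|\xi_j|$ this gives $r_+|\xi_j|\le|\eta||w_j|$, so $|\xi_j|=O(\gamma)|w_j|$ at all times. By
Eq.~\eqref{SM:w}, $\sum_{j\ne1}|\xi_j|=O(\gamma\theta)$. Since $\sum_j\xi_j\bx_j=\bz_+-\bp$ is also $O(\gamma\theta)$,
so is $\xi_1$, and
\begin{equation}
\sum_j|\xi_j|=O(\gamma\theta).
\label{SM:first}
\end{equation}

The mean is smaller by another factor $\gamma$. Averaging Eq.~\eqref{SM:xi} over a period gives
\begin{equation}
\bar\xi_j=-\frac{\bar\eta\,w_j+\overline{\eta\xi_j}}{\lambda+\ii\Delta_j},\qquad
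\sum_j\big|\overline{\eta\xi_j}\big|=O(\gamma^2\theta),
\label{SM:mean}
\end{equation}
so it remains to bound $\bar\eta$. For this we use the unit norm. By Eqs.~\eqref{SM:beats}, \eqref{SM:w}
and~\eqref{SM:first},
\begin{equation}
1=\Big|\bp+\sum_j\xi_j\bx_j\Big|^2=|\bp|^2+2\,\Re\sum_jw_j^*\xi_j+O(\gamma^2\theta).
\end{equation}
As $\overline{|\bp|^2}=1$, the mean of this equation is $\Re\sum_jw_j^*\bar\xi_j=O(\gamma^2\theta)$. Inserting
Eq.~\eqref{SM:mean}, we obtain
\begin{equation}
\bar\eta\,\lambda\sum_j\frac{|w_j|^2}{\lambda^2+\Delta_j^2}=O(\gamma^2\theta),\qquad\text{where}\qquad
\sum_j\frac{|w_j|^2}{\lambda^2+\Delta_j^2}=\sum_j\frac{|w_j|^4}{G_j^2}
\ge\frac{\big(\sum_j|w_j|^2\big)^2}{\sum_jG_j^2}\ge1
\end{equation}
by the Cauchy--Schwarz inequality. Hence $\bar\eta=O(\gamma^2\theta)$, and Eq.~\eqref{SM:mean} gives
$\sum_j|\bar\xi_j|=O(\gamma^2\theta)$. These two bounds are Eq.~\eqref{eq:err}.\hfill$\square$

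\section{The silent receiver}\label{SM:silent}

We return to the original units, and constants now depend on the gains, the detunings and $K<K_c$. The
amplitudes $w_j(0)$ are imaginary, so Eq.~\eqref{SM:beats} gives
\begin{equation}
\delta\equiv K\langle\bh,\bp_0\rangle=O(\gamma),\qquad|\bp_0|^2=K^2/K_c^2+O(\gamma).
\end{equation}
For small $\gamma_0$ we thus have $|\bp_0|\le k$ at all times, now with $k=\frac12(1+K/K_c)<1$. Define $A$, $B$,
$g$, $\bd$ and $Q$ as in the letter. Equations~\eqref{eq:Q} and~\eqref{eq:Qb} are algebraic and remain valid, with
$1-k\le A\le1+k$, $g\ge1-k^2$ and $0\le Q\le1$. The projection $\by$ still solves Eq.~\eqref{eq:lohe}, and
$\dot\bp_0=K\bh$. The product rule now gives
\begin{equation}
\dot A=-KrA-\delta,\qquad\dot B=-2KrB,\qquad\dot g=-2\delta .
\end{equation}
The first equation integrates to $K\int_0^\tau r=\ln[A(0)/A(\tau)]-\int_0^\tau\delta/A$, which proves the first
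bound in Eq.~\eqref{eq:errs}. The three together give
\begin{equation}
\dot Q=2\delta(1-Q)\Big(\frac1g-\frac1A\Big)=-\frac{2\delta(1-Q)}{g}\,\frac{\langle\bd,\bp_0\rangle}{A}.
\end{equation}
By Eq.~\eqref{eq:Q} the last fraction is at most $\sqrt Q$ in modulus. For every $\sigma>0$ the derivative of
$\sqrt{Q+\sigma}$ is therefore $O(\gamma)$, uniformly in $\sigma$. Integrating and letting $\sigma\to0$ gives
$\sqrt{Q(\tau)}\le\sqrt{Q(0)}+O(\gamma\tau)$, and Eq.~\eqref{eq:Qb} turns this into the second
bound.\hfill$\square$

\end{document}
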